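# Uncoupled Learning of Local Stackelberg Equilibria in Almost Every Differentiable Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** One learning agent can lead another by holding its strategy fixed while its partner adapts. Guarantees for such "uncoupled" leaders in differentiable games have required the follower's response to be a single smooth function of the leader's strategy. This can fail when the follower's payoff is non-concave. Its local optimum may vanish, sending it irreversibly to another, and differential Stackelberg equilibria need not exist. We show that uncoupled learning remains possible. The log-determinant barrier for the follower's hidden Hessian equals, up to a smooth bounded term, a function of the observable sensitivity of its behavior. Using this identity, we construct one leader that converges almost surely to a strict local equilibrium in almost every smooth game, against a class of followers that includes stochastic gradient ascent. The leader knows neither the follower's payoffs nor its learning rate. Given a settled follower and bounds on the problem's constants, an approximate equilibrium is reached in polynomially many stages without dislodging the follower. A slower variant attains the globally optimal commitment on the follower's branch of responses.

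**Keywords:** differentiable games; Stackelberg equilibrium; uncoupled learning; non-concave payoffs; tipping points

## 1 Introduction

Agents built by different parties must often learn to work together without access to each other's objectives. An agent in this position can learn about its partner only by acting and watching the response. These experiments have lasting effects, because the partner is also learning and cannot be restored to an earlier state.

Hierarchical play gives such experiments a goal. The leader looks for the strategy that serves it best once the follower has adapted. Fiez et al. [6] formalized the local version of this goal as the *differential Stackelberg equilibrium* (DSE), and gave dynamics that use the Hessian of the follower's payoff. Loftin et al. [13] showed that the leader can do without this Hessian. Their Hi-C algorithm commits to perturbed strategies and observes where the follower settles. Its analysis assumes one smooth response function on the whole strategy space, and they leave non-concave followers as an open problem.

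That case includes most followers whose strategies are neural networks, and it changes the problem. A non-concave follower tracks one of several local optima. A small move by the leader can destroy this optimum, after which the follower falls to another and may never return. The leader's payoff may increase all the way up to such a *tipping point*, so that there is no DSE to find. The leader must then approach a boundary that it should not cross, and that is defined by a Hessian it cannot see. Methods from bi-level optimization exclude these bifurcations [2, 3], or work with the follower's objective and control its solver [9, 22].

Our main contribution is an uncoupled update, *Hierarchical learning with Barriers* (Hi-B), that solves this problem. Hi-B penalizes the observed sensitivity of the follower's response. We show that the right penalty is an interior-point barrier for the hidden constraint, and we prove three results.

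1. **Polynomial-time learning.** In every game satisfying a generic regularity condition, Hi-B takes a settled follower to an approximate equilibrium in a number of stages polynomial in the dimensions, the conditioning and the inverse accuracy. With high probability the follower never tips, and the leader's payoff never falls appreciably below its initial value (Theorem 3.5).
2. **Convergence in almost every game.** One fixed schedule, using no information about the follower, makes the actual sequence of play converge almost surely to a strict local equilibrium from any initial state (Theorem 3.10). An interior limit at which the follower's Hessian is nonsingular is a DSE.
3. **Optimality on a branch.** In every regular game, a variant attains the best payoff on the follower's entire branch of responses (Theorem 4.1).

We also show that the safety guarantee in the first result is impossible without some prior bound on the game (Proposition 4.2).

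## 2 Background

The leader chooses $x$ in the closed unit ball $\mathcal X\subset\mathbb R^d$, and the follower chooses $y\in\mathbb R^m$. Their payoffs $f_1$ and $f_2$ are $C^\infty$ functions of $z=(x,y)\in\mathbb R^{d+m}$. Neither is assumed concave. At each stage $t$ the players choose $x_t$ and $y_t$, and then observe each other's choice. The leader is *uncoupled* if $x_t$ depends only on $f_1$, past play and private randomness. We use Euclidean norms and the operator norms they induce. Write

$$F=\nabla_y f_2,\qquad H=-\nabla_{yy}f_2,\qquad B=D_xF,\qquad J=DF=[\,B,\,-H\,].$$

**Assumption 2.1.** The follower's strategies remain in a closed ball $\mathcal Y$, and $F$ points strictly into $\mathcal Y$ on $\mathcal X\times\partial\mathcal Y$.

This assumption is in force throughout. It holds, for example, for a gradient learner with small steps whose weight decay dominates near $\partial\mathcal Y$.

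### 2.1 Local Responses and Differential Stackelberg Equilibria

We collect the follower's curvature and the leader's constraint in one matrix of size $q=m+1$,

$$A(z)=\operatorname{diag}\big(H(z),\,1-\|x\|^2\big),$$

and define

$$S=\{z\in\mathcal X\times\mathcal Y: F(z)=0,\ A(z)\succeq0\},\qquad M=\{z\in S:A(z)\succ0\}.$$

The *margin* of $z\in S$ is $\lambda_{\min}(A(z))$. Near each of its points, $M$ is the graph of a smooth *local response* $r$ with $Dr=H^{-1}B$. A point of $M$ is a DSE [6] if $f_1(x,r(x))$ has zero gradient and negative definite Hessian there. We call points of $S$ with singular $H$ *tipping points*.

### 2.2 Limitations of Hierarchical Gradient Learning

**Example 2.2.** Let $d=m=1$, $\mathcal Y=[-2,2]$, $f_1=-y^2$ and $f_2=xy+y^2/2-y^4/4$. Then $S$ consists of two arcs of the curve $x=y^3-y$, on which $|y|\ge1/\sqrt3$. The derivative of $f_1(x,r(x))$ is $-2y/(3y^2-1)$. It never vanishes, so there is no DSE. On each arc it drives the leader toward the tipping point, beyond which the follower falls to the other arc. These features survive small perturbations of both payoffs.

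The leader in this example should stop just short of a tipping point, and our solution concept must allow this.

### 2.3 Branch Stackelberg Equilibria

**Definition 2.3.** A (strict) *branch Stackelberg equilibrium* (BSE) is a (strict) local maximizer of $f_1$ on $S$.

Similar relaxations of the follower's problem are used in bi-level optimization [3, 22]. A BSE always exists, since $S$ is compact and nonempty, and every DSE is a strict BSE. In Example 2.2 the two tipping points are the BSEs.

**Definition 2.4.** The game is *$L$-regular*, where $L\ge2$, if:

- **(R0)** $\mathcal Y$ has radius at most $L$, and $f_1$, $f_2$ and their derivatives up to order five have norm at most $L$ within distance 1 of $\mathcal X\times\mathcal Y$.
- **(R1)** $JJ^\top\succeq L^{-2}I$ on $S$.
- **(R2)** Every $z\in S$ has some $u\in\ker J(z)$ with $\|u\|\le1$ and $A(z)+DA(z)[u]\succeq L^{-1}I$.

The game is *regular* if it is $L$-regular for some $L$.

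Conditions (R1) and (R2) quantify Robinson's constraint qualification [18] for the system defining $S$. They allow $H$ to be singular, with any corank. Proposition 3.9 shows that almost every game is regular.

**Lemma 2.5.** In a regular game:

(a) $S$ has finitely many connected components, called *branches*, and each is the closure of one component of $M$.

(b) Let $E_\eta$ be the set of $x\in\mathcal X$ for which some $y\in\mathcal Y$ has $\|F(x,y)\|\le\eta$ and $|\lambda_{\min}(A(x,y))|\le\eta$. Then $E_\eta$ has volume $O(\eta)$ as $\eta\to0$.

*Proof.* Let $z^*\in S\setminus M$ and take $u$ from (R2). Then $u\ne0$, so by (R1) there are coordinates $(F,\tau,w)\in\mathbb R^m\times\mathbb R\times\mathbb R^{d-1}$ centered at $z^*$ with $\partial_\tau=u$ at $z^*$. On a small coordinate box, $\partial_\tau(e^\tau A)\succeq I/(2L)$. Hence $\lambda_{\min}(e^\tau A)$ increases in $\tau$ at rate at least $1/(2L)$.

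Narrow the box in the $F$ and $w$ directions. In it, $S=\{F=0,\tau\ge\tau_0(w)\}$ and $M=\{F=0,\tau>\tau_0(w)\}$ for a continuous $\tau_0$. Thus every point of $S$ has a neighborhood in $S$ in which $M$ is connected and dense. The closure of a component of $M$ is therefore open and closed in $S$, and (a) follows by compactness.

Let $W_\eta\subset\mathcal X\times\mathcal Y$ be the set of pairs satisfying the inequalities in (b). For small $\eta$ it is covered by a fixed finite family of these boxes, so its volume is $O(\eta^{m+1})$. If $(x,y)\in W_\eta$ and $\eta$ is small, then $(x,y')\in W_{(1+L)\eta}$ whenever $\|y'-y\|\le\eta$. Fubini's theorem gives (b). ∎

By (a), $S$ is exactly the closure of the graph of the follower's local best responses. A BSE at a tipping point is a limit of strict local best responses, though it need not be a local best response itself.

## 3 Uncoupled Learning with Barriers

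A leader who knew $f_2$ could stay inside $M$ by adding a multiple of $\log\det A$ to its payoff. An uncoupled leader can only measure $r$. For $\mu>0$, we let it ascend

$$\Psi(x)=f_1(x,r(x))+\mu\log(1-\|x\|^2)-\frac\mu2\log\det\Gamma(x),\qquad \Gamma=I+Dr^\top Dr. \tag{1}$$

These local expressions define one function $\Phi$ on $M$, with $\Phi(x,r(x))=\Psi(x)$. Note that $\Phi\le f_1$.

**Lemma 3.1.** Let $\omega=\frac12\log\det JJ^\top$. In an $L$-regular game, at every point of $M$,

$$\Phi=f_1-\mu\omega+\mu\log\det A,\qquad \|H^{-1}\|\le L\sqrt{1+\|Dr\|^2}. \tag{2}$$

*Proof.* Since $B=H\,Dr$, we have $JJ^\top=H(I+Dr\,Dr^\top)H$. Taking determinants and using $\det(I+Dr\,Dr^\top)=\det\Gamma$ gives the identity. By (R1), $I+Dr\,Dr^\top\succeq L^{-2}H^{-2}$, which gives the inequality. ∎

By (R1), $\omega$ is smooth on a neighborhood of all of $S$, including the tipping points. The observable penalty in (1) therefore has exactly the singularity of the hidden barrier.

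The matrix $\Gamma$ is also the metric that $M$ inherits from $\mathbb R^{d+m}$. We write $\operatorname{grad}$ and $\operatorname{Hess}$ for the gradient and Hessian in this metric. In the coordinates $x$ we have $\operatorname{grad}\Phi=\Gamma^{-1}\nabla\Psi$, and its norm $G$ satisfies

$$G^2=\nabla\Psi^\top\Gamma^{-1}\nabla\Psi\le\|\nabla\Psi\|^2.$$

Hi-B follows this gradient, measuring $r$ through commitments as in [13]. Its exponent $a$ is an absolute integer constant fixed in the analysis.

> **Algorithm 1 (Hi-B).** *Inputs:* an integer $N$, a commitment length $k$ and a strategy $x$.
>
> Set $\mu=N^{-2}$, $\alpha=N^{-a}$ and $\delta=\alpha^4$. Repeat at most $\alpha^{-4}$ times, then return $x$:
>
> 1. For each multi-index $j\in\mathbb Z_{\ge0}^d$ with $|j|\le3$, play $x+\delta j$ for $k$ stages and record the follower's last strategy.
> 2. Let $\hat r$ be the cubic polynomial interpolating these responses. Define $\hat\Psi$ and $\hat\Gamma$ by (1) with $\hat r$ in place of $r$.
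> 3. If $\|\nabla\hat\Psi(x)\|>\mu$, set $x\leftarrow x+\alpha\hat\Gamma(x)^{-1}\nabla\hat\Psi(x)$.
> 4. Otherwise, if $\nabla^2\hat\Psi(x)$ has a unit eigenvector $v$ with eigenvalue above $\mu$, choose its sign so that $v^\top\nabla\hat\Psi(x)\ge0$, and set $x\leftarrow x+\alpha v$.
> 5. Otherwise stop and return $x$.
>
> If a probe or update would leave the interior of $\mathcal X$, halt and return the input strategy.

### 3.1 Convergence Analysis

We treat the follower as a black box, and ask only that it converge to a strict local optimum when it starts very close to one.

**Assumption 3.2 (tracking).** There are $\gamma\in(0,1)$ and $L\ge2$ such that, for each stage $s$, the following holds outside an event of probability at most $s^{-2}$. Suppose that $s^{-\gamma}\le\lambda^2\le L^{-2}$, that $(x,y^*)\in M$ has margin at least $\lambda>0$, and that $\|y_s-y^*\|\le\lambda^2$. If the leader plays $x$ at stages $s,\dots,t-1$, then $\|y_t-y^*\|\le\lambda$. If also $t\ge s+s^{1-\gamma}$, then $\|y_t-y^*\|\le s^{-\gamma}$.

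Section 3.4 verifies this for gradient followers. Both this assumption and regularity are preserved when $L$ increases, so we use one value for both.

Let $K=(dmL)^{c_0}$ for a sufficiently large absolute constant $c_0$, and let $N\ge K$. We write $O^*(\varepsilon)$ for a quantity of norm at most $N^c\varepsilon$, where $c$ is an absolute constant *independent of $a$*. We choose $a$ last, large enough for the finitely many comparisons below.

**Lemma 3.3.** Let $z=(x,y)\in M$ have margin $\lambda\ge N^{-3}$. Its local response extends to the ball of radius $N^{-8}$ about $x$. The graph over this ball, which we call the *patch* at $z$, lies within $N^{-4}$ of $z$ and has margin at least $\lambda/2$. On this ball, the derivatives of $r$ up to order four, of $\Psi$ up to order three, and of $G^2$ up to order two are $O^*(1)$. Two patches that meet agree over the intersection of their balls.

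*Proof.* Continue $r$ along rays using $Dr=H^{-1}B$. While the margin is at least $\lambda/2$, we have $\|Dr\|\le2LN^3$. The graph thus moves by at most $3LN^{-5}$, and $A$ changes by at most $3L^2N^{-5}<\lambda/2$. The graph cannot reach $\mathcal X\times\partial\mathcal Y$, where $F\neq0$. So the continuation covers the ball.

Since $H\succ0$ within $N^{-4}$ of $z$, the solution there is unique. The implicit function theorem gives smoothness, and gives agreement on convex overlaps. The bounds follow by differentiating $Dr=H^{-1}B$ and (1), using (R0) and $\Gamma\succeq I$. ∎

Monotonicity of $\Phi$ alone would allow the margin to become exponentially small in $1/\mu$, and the follower could then take exponentially long to respond. The next lemma rules this out. The gradient norm controls the margin, and a large gradient norm decreases under ascent.

**Lemma 3.4.** There is $\kappa=(dmL)^{O(1)}$, bounding $q$, $|\omega|$ and $\|\operatorname{grad}\omega\|$, such that at every point of $M$:

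(a) $\mu\operatorname{tr}A^{-1}\le\kappa(1+G)$ and $G\le\kappa(1+\mu\operatorname{tr}A^{-1})$.

(b) If $G\ge2\kappa$, then $\operatorname{Hess}\Phi[\operatorname{grad}\Phi,\operatorname{grad}\Phi]\le-1$.

*Proof.* Put $b=\log\det A$, $\varphi=f_1-\mu\omega$ and $T=\operatorname{tr}A^{-1}$, so that $\Phi=\varphi+\mu b$. Note that $\mu q\le1/8$.

A geodesic of $M$ with unit velocity $u$ has normal acceleration $z''$ satisfying $Jz''=-D^2F[u,u]$. Hence $\|z''\|\le L^2$, and for any smooth $g$,

$$\operatorname{Hess}g[u,u]=D^2g[u,u]+\nabla g^\top z''. \tag{3}$$

By (R0), (R1) and (3), some $\kappa_0=(dmL)^{O(1)}$ bounds $q$, $|\omega|$, $\|\operatorname{grad}\omega\|$, $\|\operatorname{grad}\varphi\|$ and $\|\operatorname{Hess}\varphi\|$. Set $\kappa=5L^4\kappa_0$.

Since $Db[u]=\operatorname{tr}(A^{-1}DA[u])$, we have $\|\nabla b\|\le LT$, and so $G\le\kappa_0+L\mu T$. For the tangent vector $u$ in (R2),

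$$G+\kappa_0\ge\mu Db[u]=\mu\operatorname{tr}\big(A^{-1}(A+DA[u])\big)-\mu q\ge\mu T/L-1.$$

These two inequalities prove (a).

For a unit tangent vector $u$, let $Z=A^{-1/2}DA[u]A^{-1/2}$. Then $D^2b[u,u]\le LT-\operatorname{tr}Z^2$, and $\operatorname{tr}Z^2\ge(\operatorname{tr}Z)^2/q=(Db[u])^2/q$. With (3) and the preceding display,

$$\operatorname{Hess}\Phi[u,u]\le\kappa_0+2L^3\mu T-\frac{(\mu Db[u])^2}{\mu q}\le\kappa(1+G)-8(\mu Db[u])^2.$$

If $G\ge2\kappa$ and $u=\operatorname{grad}\Phi/G$, then $\mu Db[u]\ge G-\kappa_0\ge G/2$. The right side is then at most $G^2-2G^2=-G^2$, which proves (b). ∎

A run of Algorithm 1 is *anchored* at $z^0=(x^0,y^0)\in M$ if its input is $x^0$, the margin of $z^0$ is at least $1/N$, and the follower begins within $N^{-9}$ of $y^0$.

**Theorem 3.5.** Suppose the game is $L$-regular and Assumption 3.2 holds. Start Algorithm 1 at stage $s$, where

$$N\ge K,\qquad s\ge N^{16a/\gamma},\qquad 3s^{1-\gamma}\le k\le\alpha^5s.$$

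With probability at least $1-2/s$, tracking fails at no stage from $s$ onward. On this event, a run anchored at $z^0$ stops in Step 5 by stage $2s$, and has the following properties.

**(I)** Its iterates $z^i=(x^i,r(x^i))$ lie on the branch of $z^0$ and have margin at least $N^{-3}$. Each lies on the patch at the previous one. Every pair played is within $2N^{-4}$ of the current iterate.

**(II)** At every iterate and every pair played, $f_1\ge f_1(z^0)-1/N$.

**(III)** The last iterate $z$ satisfies

$$f_1(z')\le f_1(z)+\frac1N+K\|z'-z\|^2\qquad\text{for all }z'\in S.$$

Property (III) is an approximate first-order form of Definition 2.3, and $K$ does not depend on $N$. From a response of margin $\lambda_0$, accuracy $\varepsilon$ is thus reached within $(dmL/(\varepsilon\lambda_0))^{O(1/\gamma)}$ stages in total.

*Proof.* We show by induction that at the start of iteration $i$, the follower is within $N^{-9}$ of $r(x^i)$ and $G(z^i)\le3\kappa$. For $i=0$, Lemma 3.4(a) gives $G\le\kappa(1+q/N)\le2\kappa$. Given the hypothesis, the same lemma gives $\operatorname{tr}A^{-1}\le4\kappa^2N^2\le N^3$. So $z^i$ has margin at least $N^{-3}$, and Lemma 3.3 applies.

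*Measurements.* Each iteration makes at most $(d+1)^3\le\alpha^{-1}$ commitments, so all commitments end by stage $2s$. The local responses to the probes are within $O^*(\delta)$ of $r(x^i)$. The first commitment therefore begins within $N^{-8}$ of its response. By Assumption 3.2 with $\lambda=N^{-4}$, the follower stays within $N^{-4}$ of that response. It is within $s^{-\gamma}\le\delta^4$ of it at the last stage of the commitment and at the next stage. The same argument then applies to each remaining probe.

The recorded data differ from the cubic Taylor polynomial of $r$ by $O^*(\delta^4)$. Newton's forward-difference formula reproduces cubics, and amplifies data errors by $O^*(\delta^{-3})$ in derivatives of order at most three. Hence $\nabla\hat\Psi$, $\nabla^2\hat\Psi$ and $\hat\Gamma^{-1}$ have errors $O^*(\delta)$ at $x^i$. Either update has length $O^*(\alpha)$. So $z^{i+1}$ lies on the patch at $z^i$, and the follower is within $O^*(\alpha)\le N^{-9}$ of $r(x^{i+1})$.

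*The gradient bound.* If $G(z^i)\le2\kappa$, then $G^2$ changes by $O^*(\alpha)$, so $G(z^{i+1})\le3\kappa$. Otherwise $\|\nabla\Psi\|\ge G>2\kappa$, and Step 3 is taken. The change in $G^2$ is then

$$2\alpha\operatorname{Hess}\Phi[\operatorname{grad}\Phi,\operatorname{grad}\Phi]+O^*(\alpha^2),$$

which is negative by Lemma 3.4(b). This completes the induction and proves (I).

*Progress.* In Step 3 we have $\|\nabla\Psi\|\ge\mu/2$ and $\|\Gamma\|\le1+L^2N^6$, so $\Phi$ increases by at least $\alpha N^{-11}-O^*(\alpha^2)$. In Step 4 it increases by at least $\alpha^2\mu/2-O^*(\alpha^3)$. Both amounts exceed $\alpha^3$. By (2),

$$f_1(z^i)\ge\Phi(z^i)\ge\Phi(z^0)\ge f_1(z^0)-\mu(\kappa+q\log N)\ge f_1(z^0)-\frac1{2N}.$$

With (I), this proves (II). It also bounds the number of updates by $(2L+1)\alpha^{-3}<\alpha^{-4}$. The run thus stops in Step 5, with the follower within $N^{-9}$ of its local response, at a point where

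$$\|\nabla\Psi\|\le2\mu,\qquad\nabla^2\Psi\preceq2\mu I. \tag{4}$$

*Optimality.* Let $\Lambda=\mu A(z)^{-1}$. By (4) and Lemma 3.4(a), $\operatorname{tr}\Lambda\le2\kappa$. The gradient of $f_1+\operatorname{tr}(\Lambda A)$ at $z$ has tangential part $\operatorname{grad}\Phi+\mu\operatorname{grad}\omega$, of norm at most $(2+\kappa)\mu$. Its normal part is $-J^\top\nu$, where $\|\nu\|\le L^2(1+2\kappa)$ by (R1).

The function $\mathcal L=f_1+\operatorname{tr}(\Lambda A)+\nu^\top F$ has Hessian of norm at most $K$ on $\mathcal X\times\mathcal Y$, and $\mathcal L\ge f_1$ on $S$. For $z'\in S$, Taylor's theorem gives

$$f_1(z')\le\mathcal L(z')\le f_1(z)+\mu q+(2+\kappa)\mu\|z'-z\|+K\|z'-z\|^2.$$

Since $\|z'-z\|\le3L$, the two middle terms sum to at most $1/N$. ∎

### 3.2 Choosing the Commitment Schedule

Theorem 3.5 needs bounds on $L$ and $\gamma$, and a follower who has already settled. We can remove these requirements if the follower does not remain at saddle points.

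**Assumption 3.6 (settling).** For all sufficiently large $s$, suppose the leader commits at stage $s$ to playing $x$ through stage $2s$. Conditionally on the past and on $x$, with probability at least $1/2$ some $t\in[s,2s]$ has $\|F(x,y_t)\|\le s^{-\gamma}$ and $H(x,y_t)\succeq-s^{-\gamma}I$.

> **Algorithm 2.** Start with $x=0$. For epochs $n=1,2,\dots$, set
> $$N_n=2^{n!},\qquad \ell_n=N_n^{5a},\qquad s_n=(n\ell_n)^n,\qquad k_n=(n\ell_n)^{n-1}.$$
>
> 1. Replace $x$ by a uniformly random point of $\mathcal X$ within distance $\rho_n=N_n^{-1/\sqrt n}$ of $x$. Play it until stage $s_n$.
> 2. Run Algorithm 1 with inputs $(N_n,k_n,x)$ and let $x$ be its output. If the run would exceed $\ell_n$ commitments, abandon it and keep $x$.

The $n$th run ends by stage $(1+1/n)s_n$, and $s_{n+1}\ge8s_n$. The random move in Step 1 is too small to disturb a settled follower, but large enough to avoid degenerate responses at the next level of precision.

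**Lemma 3.7.** In a regular game, under Assumptions 3.2 and 3.6, almost surely all but finitely many runs are anchored. Let $z_n$ be the last iterate of run $n$. For all large $n$, run $n+1$ is anchored on the patch at $z_n$, and play between the two runs stays within $2N_n^{-4}$ of $z_n$.

*Proof.* By the Borel–Cantelli lemma, tracking fails at only finitely many stages. Since $s_n\ge N_n^n$ and $k_n=s_n^{1-1/n}$, the numerical conditions of Theorem 3.5 hold for large $n$.

*Infinitely many runs are anchored.* Write $N=N_n$ and $s=\lceil s_n/4\rceil$, so that $s^{-\gamma}\le N^{-10}$ for large $n$. By Lemma 2.5(b), the point $x$ drawn in Step 1 lies in $E_{2/N}$ with conditional probability $O(N^{-1}\rho_n^{-d})$, which tends to zero. So for large $n$, with conditional probability at least $1/4$, we have $x\notin E_{2/N}$ and the visit in Assumption 3.6 occurs at some $t\in[s,2s]$. By Lévy's conditional Borel–Cantelli lemma, this happens in infinitely many epochs.

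In such an epoch $\lambda_{\min}(A(x,y_t))>2/N$, so $H\succeq I/N$ within distance $1/(LN)$ of $y_t$. Strong concavity gives a critical point $y^*$ within $N\|F(x,y_t)\|\le N^{-9}$ of $y_t$. It lies in $\mathcal Y$ for large $n$, because $F$ is bounded away from zero near $\mathcal X\times\partial\mathcal Y$. Its margin is at least $1/N$. Tracking from stage $t$ with $\lambda=N^{-4}$ gives $\|y_{s_n}-y^*\|\le N^{-9}$, so the run is anchored.

*Anchoring persists.* Suppose $n$ is large and run $n$ is anchored. It ends at a point $z_n$ of margin at least $N_n^{-3}$, with the follower within $N_n^{-9}$ of its response. The next random move has length at most $\rho_{n+1}=N_n^{-\sqrt{n+1}}$. The new point $(x,r(x))$ therefore lies on the patch at $z_n$, with margin at least $N_n^{-3}/2\ge1/N_{n+1}$, and the follower is within $N_n^{-8}$ of $r(x)$.

Apply tracking with $\lambda=N_n^{-4}$ from the start of this commitment, and again from stage $\lceil s_{n+1}/2\rceil$. The follower stays within $N_n^{-4}$ of $r(x)$. At stage $s_{n+1}$ it is within $(s_{n+1}/2)^{-\gamma}\le N_{n+1}^{-9}$ of $r(x)$. ∎

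### 3.3 Convergence in Almost Every Game

To identify the limit we need coordinates that remain valid at tipping points.

**Definition 3.8.** A *reduction* at $z^*\in S$ is a smooth factorization $A=P^\top\operatorname{diag}(A_0,h)P$ near $z^*$, with $P$ invertible, $A_0\succ0$ and $h(z^*)=0$, together with local coordinates $(F,h,w)$ on $\mathbb R^{d+m}$. Here $h$ ranges over the symmetric matrices of a fixed block-diagonal shape, and is empty if $z^*\in M$. The game is *nondegenerate* if every $z^*\in S$ has a reduction in which $\partial_wf_1(z^*)=0$ implies that the matrices $\partial_hf_1(z^*)$ and $\partial^2_{ww}f_1(z^*)$ are nonsingular.

The next result is what we mean by "almost every game". Its analogue for nonlinear semidefinite programs appears in [5]. We give a proof because here the equality and matrix constraints come from the same function.

**Proposition 3.9.** Fix smooth $f_1,f_2$, and consider the payoffs

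$$f_1+v_1^\top z,\qquad f_2+v_2^\top y+\tfrac12y^\top Cy,$$

with $C$ symmetric. For Lebesgue-almost every $(v_2,C)$, the game is regular whatever the leader's payoff, and is nondegenerate for almost every $v_1$.

*Proof.* We use two consequences of Sard's theorem [7]. If a smooth family of maps is jointly a submersion, then almost every member is transverse to a given submanifold. Also, almost every linear perturbation of a smooth function on a submanifold of Euclidean space has only nondegenerate critical points.

The symmetric matrices of corank $j$ form a submanifold $\Sigma_j$. It is locally defined by the vanishing of the Schur complement of a nonsingular block of size $m-j$. The perturbed pair $(F+v_2+Cy,\,H-C)$ is a submersion in $(v_2,C)$. So for almost every $(v_2,C)$, the perturbed map $z\mapsto(F,H)$ and its restriction to $\partial\mathcal X\times\mathbb R^m$ are transverse to every $\{0\}\times\Sigma_j$.

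At $z^*\in S$, let $h$ be this Schur complement, with the block $1-\|x\|^2$ appended if $x^*\in\partial\mathcal X$. Transversality says that $(F,h)$ is a submersion, so a reduction exists. In particular $J$ has full row rank. Along the curve with $F=0$, $h=\tau I$ and $w$ constant, we have $A\succeq c\tau I$ for small $\tau>0$ and some $c>0$. Its initial velocity $u\in\ker J$ thus satisfies $A(z^*)+\tau DA(z^*)[u]\succ0$ for small $\tau>0$. Continuity and compactness of $S$ give (R1) and (R2) for some $L$.

For each corank of $A$, cover the points of $S$ with that corank by countably many reductions based at such points. In each, these points lie on the manifold $W=\{F=0,h=0\}$. For almost every $v_1$, the perturbed leader payoff has only nondegenerate critical points on $W$. At a critical point $z(w)$ where its $h$-gradient is $\Lambda$, we have

$$v_1=J^\top\nu+(Dh)^*\Lambda-\nabla f_1$$

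for some $\nu$, with the right side evaluated at $z(w)$. This is a smooth function of $(w,\nu,\Lambda)$, which has $d+m$ coordinates. It maps the null set $\{\det\Lambda=0\}$ to a null set of values of $v_1$. ∎

**Theorem 3.10.** Suppose the game is nondegenerate and Assumptions 3.2 and 3.6 hold. Under Algorithm 2, $(x_t,y_t)$ converges almost surely to a strict BSE. If the limit lies in $M$, it is a DSE.

*Proof.* As shown above, the existence of reductions implies regularity, so Lemma 3.7 applies. Let $z^*\in S$ be a limit point of $(z_n)$, and put $\mu_n=N_n^{-2}$. Use a reduction from Definition 3.8, translated so that $w(z^*)=0$. By (2), on $M$ near $z^*$,

$$\Phi=f_1+\mu_n\log\det h+\mu_n\psi,$$

where $\psi$ is smooth at $z^*$ and independent of $n$.

On the manifold $\{F=0\}$, the leader's strategy $x$ is a smooth function of $(h,w)$, even at $z^*$. The chain rule therefore transfers (4) to these coordinates. Every $z_n$ near $z^*$ satisfies

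$$\partial_hf_1=-\mu_nh^{-1}+O(\mu_n),\qquad\partial_wf_1=O(\mu_n),\qquad\partial^2_{ww}f_1\preceq O(\mu_n)I. \tag{5}$$

Taking limits gives $\partial_hf_1\preceq0$, $\partial_wf_1=0$ and $\partial^2_{ww}f_1\preceq0$ at $z^*$. By nondegeneracy both matrices are negative definite. Hence there are $c>0$ and a compact coordinate neighborhood $U$ of $z^*$ in $S$ on which

$$-\partial_hf_1\succeq cI,\qquad\|\partial_wf_1(0,w)\|\ge c\|w\|,\qquad f_1(h,w)\le f_1(z^*)-c\operatorname{tr}h-c\|w\|^2.$$

So $z^*$ is a strict BSE. If $h$ is empty, these conditions make it a DSE.

It remains to prove convergence. If $z_n\in U$ and $n$ is large, (5) gives first $h=O(\mu_n)$ and then $w=O(\mu_n)$. By Lemma 3.7, run $n+1$ starts within $o(1)$ of $z^*$. By Theorem 3.5, its consecutive iterates are $o(1)$ apart and satisfy $f_1\ge f_1(z^*)-o(1)$. The set $\{z\in U:f_1(z)\ge f_1(z^*)-\varepsilon\}$ shrinks to $\{z^*\}$ as $\varepsilon\to0$. So these iterates cannot leave $U$, and all lie within $o(1)$ of $z^*$. In particular $z_{n+1}\in U$, and the argument repeats in every later epoch. Theorem 3.5(I) and Lemma 3.7 extend the convergence to every stage of play. ∎

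### 3.4 Stochastic Gradient Followers

Let $L_0$ be the bound in (R0). Exact gradient ascent with a constant step $\beta\le1/L_0$ satisfies Assumption 3.2 with $\gamma=1/4$ and $L\ge\max(4L_0,1/\beta)$. Indeed, each step contracts the error by a factor $1-\beta\lambda/2\le1-s^{-1/4}/2$. With noise, the follower also leaves saddle points. Consider

$$y_{t+1}=y_t+\beta_t\big(F(x_t,y_t)+\xi_t\big),\qquad\beta_t=\beta t^{-\zeta},\quad0<\zeta<1, \tag{6}$$

where the $\xi_t$ are i.i.d., independent of play through stage $t$, and have mean zero, bounded support and a bounded density.

**Proposition 3.11.** The follower (6) satisfies Assumptions 3.2 and 3.6 with $\gamma=\min(\zeta,1-\zeta)/40$ and $L$ sufficiently large.

*Proof.* Constants here may depend on the game and the follower. We may take $s$ large, since Assumption 3.2 is vacuous unless $s\ge L^{2/\gamma}$. Divide the stages from $s$ onward into blocks, giving the block that starts at stage $\sigma$ the length $\lceil\sigma^{\zeta+2\gamma}\rceil$. Its step sizes sum to $\tau=\Theta(\sigma^{2\gamma})$.

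Within a block put $W_t=\sum_{j=\sigma}^{t-1}\beta_j\xi_j$. By the maximal Azuma–Hoeffding inequality, all these sums have norm at most $\sigma^{2\gamma-\zeta/2}\le s^{-18\gamma}$, except with probability $2m\exp(-c\sigma^{2\gamma})$. The total failure probability over all blocks is below $s^{-2}$. Outside this event, while $x$ is fixed, $u_t=y_t-W_t$ obeys

$$u_{t+1}=u_t+\beta_t\big(F(x,u_t)+O(s^{-18\gamma})\big). \tag{7}$$

*Tracking.* Take $L\ge4L_0$. Within $2\lambda^2$ of $y^*$ we have $H\succeq\lambda I/2$. Since $\lambda\ge s^{-\gamma/2}$, induction in (7) gives

$$\|y_t-y^*\|\le\|y_\sigma-y^*\|\prod_{j=\sigma}^{t-1}(1-\beta_j\lambda/2)+O(s^{-17\gamma}),$$

and the same bound for $u_t$. Over a full block the product is at most $\exp(-cs^\gamma)$. So the error is at most $2\lambda^2\le\lambda$ in the first block, and at most $s^{-\gamma}$ afterward. The first block has at most $s^{1-\gamma}$ stages.

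*Settling.* For each block let $\mathcal E=\sum_t\beta_t\|F(x,u_t)\|^2$. By (7) and smoothness, $f_2(x,\cdot)$ increases over the block by at least $\mathcal E/2-O(s^{-18\gamma})$. There are $\Omega(s^{38\gamma})$ blocks in $[s,2s]$ and $f_2$ is bounded, so one of them has $\mathcal E=O(s^{-18\gamma})$. By Cauchy–Schwarz, the follower stays within $O(s^{-8\gamma})$ of that block's starting point $y_\sigma$. Some $u_t$ in the block has $\|F\|\le\sqrt{\mathcal E/\tau}$, so $\|F(x,y_\sigma)\|\le s^{-\gamma}$.

It remains to show that a block is unlikely to stay within $\rho=s^{-7\gamma}$ of $y_\sigma$ when $-H(x,y_\sigma)$ has top eigenvalue $\theta>s^{-\gamma}$. We use the coupling argument of [10]. Fix all noise in the block except the component of $\xi_\sigma$ along the top eigenvector. If two resulting trajectories both stay within $\rho$, their difference obeys

$$e_{t+1}=\big(I-\beta_tH(x,y_\sigma)+O(\beta_t\rho)\big)e_t\qquad(t>\sigma).$$

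Expanding the product shows that its final norm is at least

$$(2-e^{O(\rho\tau)})\,\|e_{\sigma+1}\|\prod_t(1+\beta_t\theta)\ge e^{cs^\gamma}\|e_{\sigma+1}\|,$$

since $\rho\tau\to0$. This norm is also at most $2\rho$. The values of the free component that keep the trajectory within $\rho$ thus lie in an interval of length $2\rho\beta_\sigma^{-1}e^{-cs^\gamma}$. As the noise has bounded support and density, the probability of staying is at most a constant times this length. A union bound over the at most $s$ blocks tends to zero. ∎

**Corollary 3.12.** In almost every game, in the sense of Proposition 3.9, Algorithm 2 makes play converge almost surely to a strict BSE against any follower (6) satisfying Assumption 2.1, whatever its initial strategy, $\beta$ and $\zeta$.

## 4 Optimal Commitments on a Branch

The inequality in (2) lets the leader certify that a response is far from tipping. A patient leader can use this to explore the whole branch.

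The *branch search* has the same inputs and the same $\delta$ as Algorithm 1. It explores a tree rooted at the input strategy, in which the children of $x$ are the points $x+\delta\Delta$ with $\Delta\in\{-1,0,1\}^d$. At a new node it commits to $x,x+\delta e_1,\dots,x+\delta e_d$, and forms the difference estimate $\hat R$ of $Dr$. It *accepts* the node if

$$\|\hat R\|\le N^2\qquad\text{and}\qquad1-\|x\|^2\ge N^{-2}.$$

The search is depth-first, to depth $N/\delta$, and visits only children of accepted nodes. It makes one commitment per edge when it backtracks. Finally it walks along the tree to the accepted node with the highest observed payoff, and returns that node. If the root is rejected, or a commitment would leave the interior of $\mathcal X$, it returns its input.

We use this search in Step 2 of Algorithm 2, taking $\ell_n\ge N_n^{5a}$ to be any nondecreasing integer bound on its number of commitments.

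**Theorem 4.1.** Suppose the game is regular and Assumptions 3.2 and 3.6 hold. Almost surely, play under this leader approaches one branch $\mathcal B$, and $f_1(x_t,y_t)\to\max_{\mathcal B}f_1$ outside a set of stages of density zero. In particular,

$$\frac1T\sum_{t=1}^Tf_1(x_t,y_t)\to\max_{z\in\mathcal B}f_1(z).$$

*Proof.* Consider an anchored search in a late epoch. If a node has margin at least $N^{-3}$, then its own probes, its children and their probes lie on its patch. The measurement argument of Theorem 3.5 shows that the follower tracks them, and that $\hat R=Dr+O^*(\delta)$. By (2), an accepted child has $\|H^{-1}\|\le L(N^2+2)\le N^3$. The root is accepted, since $\|Dr\|\le LN$ there. By induction every accepted node has margin at least $N^{-3}$, and the search ends with the follower within $N^{-9}$ of its response.

These are the only properties of a run used in Lemma 3.7, so that lemma applies. From some epoch $n_0$ onward, all nodes lie in one component $M_0$ of $M$. Let $\mathcal B$ be its closure.

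Suppose $z\in M_0$ is joined to the root by a path of margin at least $1/N$ whose projection to $\mathcal X$ has length at most $N$. Sample the projection at length intervals of $\delta$, and round each coordinate down to the lattice of the search. This gives a descending sequence of nodes of depth at most $N/\delta$. By induction and the agreement of patches, each lies on the patch at the corresponding point of the path. It therefore has margin at least $1/(2N)$ and $\|Dr\|\le2LN$, and is accepted. The output of the search thus has payoff at least $f_1(z)-O^*(\delta)$.

Now fix any $z\in M_0$, and a piecewise smooth path in $M_0$ from $z$ to the root of epoch $n_0$. Extend it through each later root-to-output walk and each random move, up to the root of epoch $n$. The extension has margin at least $N_{n-1}^{-3}/2$ and projected length at most $n(\sqrt d+1)N_{n-1}$. Since $N_n=N_{n-1}^n$, the previous paragraph applies for all large $n$. Hence $\liminf f_1(z_n)\ge f_1(z)$, and so $f_1(z_n)\to\max_{\mathcal B}f_1$.

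Between searches, play is within $o(1)$ of $z_n$. The searches occupy the intervals $[s_n,(1+1/n)s_n]$, whose union has density zero. ∎

Regularity places no condition on the smooth function $f_1$, so this theorem also covers almost every zero-sum game and almost every common-payoff game. For a strongly concave follower there is one branch, and the limit is the global Stackelberg value.

Algorithm 2 may tip the follower in its early epochs, so $\mathcal B$ need not be the initial branch. This cannot be avoided. Let $d=m=1$, $\mathcal Y=[-5,5]$, $f_1=2x-y$ and $y_1=-1$. Let the follower move uphill on $f_2(x_t,\cdot)$ to the first point of $S$ at each stage, going right from any critical point outside $S$. This follower satisfies Assumptions 3.2 and 3.6. In the concave game with $F=x-y$, the only equilibrium is $x=y=1$.

**Proposition 4.2.** Suppose an uncoupled leader almost surely plays some $x_t>1/2$ in this concave game. For every $\varepsilon\in(0,1)$ there is a regular game with the same $f_1$ in which, with probability at least $1-2\varepsilon$, the follower moves permanently from a branch where $f_1\ge-1$ to one where $f_1\le-2$.

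*Proof.* Choose $T$ so that, in the concave game, the leader exceeds $1/2$ by stage $T$ with probability at least $1-\varepsilon$. Put $w=\varepsilon/(4T)$. Averaging over $\theta\in[0,1/4]$ gives a $\theta$ for which the leader plays in $[\theta,\theta+w]$ by stage $T$ with probability at most $\varepsilon$.

Let $\chi$ be the smooth step from 0 to 1 whose derivative is proportional to $e^{-1/(u(1-u))}$ on $(0,1)$, and take

$$F=x-y+3\chi\big((y-\theta)/w\big).$$

This game is regular, because $\partial_xF=1$ and the only tipping point has $|x|<1$ and $\partial_yH\ne0$. Its lower branch has $f_1\ge-1$. Its upper branch is $y=x+3$, where $f_1\le-2$.

Play is the same in the two games while all $x_t<\theta$. With probability at least $1-2\varepsilon$, the leader plays some $x_t\ge\theta$, and the first such strategy exceeds $\theta+w$. The follower then moves to the upper branch. That branch extends over all of $\mathcal X$, so the follower never returns. ∎

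## 5 Discussion

An uncoupled leader cannot recover the follower's curvature from its responses, since rescaling $f_2$ leaves them unchanged. Our results show that it does not need to. In a regular game, vanishing curvature always appears as growing sensitivity. Lemma 3.1 turns this warning into a barrier with the correct multipliers, even when several eigenvalues of the Hessian vanish together.

The guarantees have limits. A BSE is not compared with deviations that send the follower to a distant response. The polynomial in Theorem 3.5 has large degree, which we have not tried to reduce, and genericity makes $L$ finite without making it small. Theorems 3.10 and 4.1 are asymptotic, and the branch search takes exponential time. Theorem 3.10 perturbs the two payoffs independently, so zero-sum and common-payoff games are in general covered only by the other two theorems. The leader must also observe the follower's strategy exactly.

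*Future work.* A practical version of Hi-B would replace interpolation by randomized estimates of the log-determinant. Another question is whether Theorem 3.10 holds for almost every zero-sum game, where the multiplier at a simple fold vanishes. With several interacting followers, stability can also be lost through oscillations, which static sensitivity does not detect.

## 6 Related Work

*Differentiable games.* Local hierarchical solutions were introduced in [6, 11], and Jin et al. [11] observed that they can fail to exist. Letcher [12] gives games in which a broad family of gradient methods fails to converge. For zero-sum games, Mangoubi and Vishnoi [15] define a greedy adversarial equilibrium that always exists and can be computed in polynomial time. Their algorithm has access to the objective and controls both players.

*Uncoupled hierarchical learning.* Our model, and the use of commitments to measure responses, come from Loftin et al. [13]. Their analysis, like those of the zeroth-order method in [14] and the extremum-seeking method in [17], uses a single-valued response map. In finite games, Brown et al. [4] simulate best-response queries against no-regret learners. Ananthakrishnan et al. [1] learn local Stackelberg equilibria against mean-based learners in time exponential in the inverse accuracy. There the follower's payoff is linear in its own strategy, so it has no suboptimal local maxima.

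*Bi-level optimization.* The closest results concern non-convex lower levels. Arbel and Mairal [2] and Bolte et al. [3] assume parametric Morse–Bott or Morse conditions, which exclude bifurcations. Bolte et al. note that their condition is not generic. Jiang et al. [9] allow bifurcations by restarting the lower-level solver from a fixed point and smoothing the resulting objective. Zhang et al. [22] replace lower-level optimality by second-order stationarity, as we do in defining $S$. All of these are centralized methods with access to the lower-level objective.

*Barriers and safe exploration.* The log-determinant barrier is classical [16], and Hinder and Ye [8] give polynomial bounds for logarithmic barriers with non-convex constraints. Usmanova et al. [21] use barriers for safe black-box learning, and the benchmark in Theorem 4.1 resembles the safely reachable optimum of Sui et al. [20]. In those settings the constraint values are measured. The idea that a system's behavior warns of an approaching bifurcation is also well established [19]. What we add is the identification of an observable quantity with the barrier for an unobserved semidefinite constraint, and the learning guarantees that follow.

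## 7 Conclusion

We have shown that uncoupled hierarchical learning does not require a concave follower or a global response function. To our knowledge, Hi-B is the first uncoupled update proved to converge to a local Stackelberg solution in almost every smooth game, including solutions at the follower's tipping points. Given a settled follower and bounds on the game and the follower's rate, it finds an approximate solution safely in polynomial time.
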